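# A SHORT PROOF OF THE PRIVACY-UTILITY TRADE-OFF FOR PCA ON VERTICALLY PARTITIONED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit SPCA, a differentially private algorithm for principal component analysis on a dataset whose $n$ columns are held by different clients. Its main guarantee is the centralized error rate $O(k\sqrt{n\log(1/\delta)}/\epsilon)$ for a rank-$k$ subspace. The existing proof relies on sharp estimates for Bessel functions and on several random matrix theorems. We replace the former with one application of Jensen's inequality, and the latter with one Chernoff bound over a net. The original statement omits a necessary condition on the number of records $m$. With discretization parameter $\gamma=n$, our short proof covers $m=O(n^2)$, which includes every size that the original argument can handle. An appendix extends the guarantee to the full range of $m$ in which it is true, and gives a counterexample beyond that range.

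## 1 INTRODUCTION

In vertical federated learning, several clients hold different attributes of the same individuals. Secure multiparty computation (MPC) lets them evaluate a statistic without pooling their data. Differential privacy (DP) limits what the statistic itself reveals.

The paper *Differentially Private Principal Component Analysis for Vertically Partitioned Data* (henceforth "the original paper") combines these tools in an algorithm called SPCA. The clients round their data to integers and jointly release its covariance matrix with Skellam noise. The main theorem, Lemma 3 there, says that SPCA is private and attains the error rate of the centralized Gaussian mechanism (Dwork et al., 2014). We give a short proof of this theorem, with the algorithm unchanged.

**Related works.** The original paper has the only proof of the whole theorem that we know. For privacy, it invokes the Rényi divergence bound of Agarwal et al. (2021), which is proved by a case analysis using the Bessel ratio estimates of Ruiz-Antolín & Segura (2016). For utility, it splits the perturbation into three random matrices and invokes norm bounds due to Vershynin (2011), Bandeira & van Handel (2016), and others. Bao et al. (2022) give another analysis of Skellam noise, with a larger leading constant and a restriction on the Rényi order.

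Our privacy argument is closest to that of Agarwal et al. We borrow their idea of dominating the Rényi summand by a shifted mass function. They also remark that the older ratio bounds of Amos (1974), used for scalar queries by Valovich & Aldà (2017), give the Gaussian divergence plus an $\mathcal L_1$ term. They set this route aside because that term is costly for general queries. The ratio inequality that we derive in Eq. 3 is one of these classical bounds. The conditional moments behind it are those of the Bessel distribution (Yuan & Kalbfleisch, 2000), and Shvets (2026, Lemma B.1) obtains a two-sided version from Poisson integration by parts.

**Our contribution.** *How much of this machinery does SPCA need?* We show that standard textbook facts suffice, for three reasons.

1. A one-sided ratio bound, together with symmetry, controls the Rényi divergence without a case analysis.
2. For a covariance matrix, the resulting $\mathcal L_1$ term is free. It fits in the slack left by releasing only the upper triangle.
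3. Rounding and noise can be handled in a single scalar exponential moment.

The proof gives explicit constants and failure probability $e^{-n}$. Section 3.3 lists the corrections that the original statements require.

## 2 PRELIMINARIES

### 2.1 PRINCIPAL COMPONENT ANALYSIS (PCA)

Let $D\in\mathbb R^{m\times n}$ have rows of norm at most 1. We write $\|\cdot\|$ for the Euclidean and spectral norms. Let the columns of $V_k$ be orthonormal top $k$ eigenvectors of $D^TD$. The error of another orthonormal $k$-frame $\tilde V_k$ is
$$err=\|DV_k\|_F^2-\|D\tilde V_k\|_F^2 .$$
To bound it we use two standard facts.

**Hoeffding's lemma** (Hoeffding, 1963). If $X$ has mean zero and lies in an interval of length 1, then $\mathbb Ee^{tX}\le e^{t^2/8}$ for all real $t$.

**Nets** (Vershynin, 2012, Lemmas 5.2 and 5.4). The unit sphere of a space of dimension at most $r$ has a subset $\mathcal N$ of at most $9^r$ points such that $\max_{\|v\|=1}|Q(v)|\le2\max_{v\in\mathcal N}|Q(v)|$ for every quadratic form $Q$.

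### 2.2 DIFFERENTIAL PRIVACY (DP)

Let $p,p'$ be the output distributions of a mechanism on two neighboring datasets. The mechanism is $(\epsilon,\delta)$-DP if $p(\mathcal O)\le e^\epsilon p'(\mathcal O)+\delta$ for all such pairs and all events $\mathcal O$. It is $(\alpha,\tau)$-Rényi DP (RDP) if, for all such pairs,
$$D_\alpha(p\,\|\,p'):=\frac1{\alpha-1}\log\sum_xp(x)^\alpha p'(x)^{1-\alpha}\le\tau .$$
The divergence $D_\alpha$ adds over independent coordinates and does not increase under post-processing. Moreover, $(\alpha,\tau)$-RDP implies $\big(\tau+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP (Mironov, 2017).

The Skellam distribution $\mathrm{Sk}(\mu)$ is the law of $z=X-Y$, where $X,Y$ are independent Poisson variables of mean $\mu$. The parameters of independent Skellam variables add under summation, and
$$\mathbb Ee^{tz}=e^{2\mu(\cosh t-1)}\le e^{3\mu t^2/2}\qquad\text{for }|t|\le1.\tag{1}$$

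### 2.3 SECURE MULTIPARTY COMPUTATION (MPC)

We keep the model of the original paper. The parties are semi-honest. MPC is a black box that performs exact integer arithmetic and reveals only its output.

## 3 PROBLEM DEFINITION AND CHALLENGES

### 3.1 THE SPCA ALGORITHM

The columns of $D$ are divided among $N\ge2$ clients, so $n\ge2$. SPCA has a public discretization parameter $\gamma$, which we take to be at least 3, and a public noise parameter $\mu>0$.

1. The clients round each entry of $\gamma D$ to an adjacent integer, independently and without bias. Call the result $\bar D=\gamma D+R$.
2. For each $i\le j$, they release $(\bar D^T\bar D)_{ij}$ with fresh noise. A client who owns both columns adds $\mathrm{Sk}(\mu)$ herself. Otherwise, every client contributes $\mathrm{Sk}(\mu/N)$ inside MPC.
3. The server fills in the lower triangle by symmetry and outputs the top $k$ eigenvectors $\tilde V_k$.

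The server therefore holds $\tilde C=\bar D^T\bar D+Z$. Here $Z$ is symmetric, is independent of $R$, and has independent $\mathrm{Sk}(\mu)$ entries on and above the diagonal.

### 3.2 PRIVACY REQUIREMENTS

For *server-observed* privacy, the observation is $\tilde C$, and neighbors differ by adding or removing a row. For *client-observed* privacy, the observation also includes the client's own columns and random draws, and neighbors differ by replacing a row. The replacement must leave her own columns unchanged, since she can read them.

### 3.3 THE ORIGINAL STATEMENTS AND THEIR CORRECTION

**The number of records.** The original theorem takes $\gamma$ of order $n$ and puts no condition on $m$. In this form it is false: for fixed $n,\gamma,\mu$, the error can grow linearly in $m$ (Proposition 2). Its proof uses $\|R^TR\|=O(n^2)$. A single column of $R$ can have squared norm $m/4$, so that step requires $m=O(n^2)$.

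**The sensitivity.** The original paper bounds the squared norm of a rounded row by $\gamma^2+n$, which omits a cross term. For example, with $\gamma=3$ the row $(\frac12,\frac12,\frac12,\frac12)$ can become $(2,2,2,2)$, and $16>13$. We use the valid bound
$$\Delta:=(\gamma+\sqrt n)^2 .$$
For $\gamma=n$, this is larger by a factor of at most $1+2/\sqrt n$.

**The privacy parameters.** Our explicit bounds hold for every $\epsilon>0$. When we quote the rate $O(k\sqrt{n\log(1/\delta)}/\epsilon)$, we assume the usual regime of the Gaussian mechanism, $\epsilon=O(1)$ and $\delta\le1/2$, which the original paper leaves implicit.

## 4 OUR SOLUTION AND ANALYSIS

**Idea.** For privacy, we show that at every point the Skellam log-mass function lies above a near-parabola of Gaussian curvature passing through that point. Evaluating this bound at two suitable displacements cancels its slope and leaves the Rényi bound. For utility, we fix a direction $v$. The change in $v^T\tilde Cv$ is a sum of independent terms, one for each row and one for each noise entry, so a Chernoff bound applies to all of it at once.

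### 4.1 ANALYSIS

We first state the two privacy guarantees.

**Lemma 1.** *For every integer $\alpha\ge2$, SPCA satisfies $(\alpha,\tau_{server})$-server-observed RDP and $(\alpha,\tau_{client})$-client-observed RDP with*
$$\tau_{server}=\frac{\alpha\Delta^2}{4\mu},\qquad\tau_{client}=\frac{N}{N-1}\cdot\frac{\alpha\Delta^2}{\mu}.$$

These values are at most the leading terms in Lemma 2 of the original paper, once its sensitivity is corrected to $\Delta$. Its additional terms are not needed. The main theorem is as follows.

**Lemma 2 (Main result).** *Let $\epsilon>0$, $\delta\in(0,1)$ and $\gamma\ge\sqrt n$. Set $\sigma=\sqrt{\log(1/\delta)+\epsilon}\,/\epsilon$ and $\mu=\sigma^2\Delta^2$. Then SPCA satisfies $(\epsilon,\delta)$-server-observed DP, and with probability at least $1-e^{-n}$,*
$$err\le16k\sqrt{n\Big(48\sigma^2+\frac{m+16}{\gamma^2}\Big)}+\frac{4km}{\gamma^2}.$$
*In particular, if $m=O(\gamma^2)$, $\epsilon=O(1)$ and $\delta\le1/2$, then*
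$$\|D\tilde V_k\|_F^2\ge\|DV_k\|_F^2-O\big(k\sqrt{n\log(1/\delta)}/\epsilon\big).\tag{2}$$

The bound does not depend on $N$. The choice $\gamma=n$ gives Eq. 2 for all $m=O(n^2)$. A larger dataset is covered by taking $\gamma^2$ to be a public upper bound on $m$. Both lemmas are proved in Appendix A.

Appendix B, which those proofs do not use, treats larger datasets with $\gamma$ kept at $n$. It shows that Eq. 2 remains true for $m=O(\sigma n^{5/2})$ and fails beyond that order.

## 5 CONCLUSION

The privacy-utility trade-off of SPCA follows from two scalar estimates: a conditional second moment of a Poisson variable, and an exponential moment of one quadratic form. The same calculation shows how finely the data must be discretized as the number of records grows.

## A APPENDIX

### A.1 DETAILED ANALYSIS OF PRIVACY

Write $\phi(d)=d^2+|d|$.

**Lemma 3.** *For $z\sim\mathrm{Sk}(\mu)$, any integer $d$ and any integer $\alpha\ge2$,*
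$$D_\alpha(z+d\,\|\,z)\le\frac{\alpha d^2+2|d|}{4\mu}\le\frac{\alpha\,\phi(d)}{4\mu}.$$

*Proof.* Write $z=X-Y$ and $p_j=\Pr[z=j]$. Fix $j\in\mathbb Z$ and let $\rho=p_{j-1}/p_j$. The Poisson identity $x\Pr[X=x]=\mu\Pr[X=x-1]$ gives $\mathbb E[X\mid z=j]=\mu\rho$ and $\mathbb E[XY\mid z=j]=\mu^2$. Since $XY=X^2-jX$ when $z=j$, Jensen's inequality yields $\mu^2\ge(\mu\rho)^2-j\mu\rho$. Thus $\rho-1/\rho\le j/\mu$, that is,
$$\log\frac{p_{j-1}}{p_j}\le a_j:=\operatorname{arsinh}\frac j{2\mu}.\tag{3}$$
Because $\operatorname{arsinh}$ is 1-Lipschitz, summing Eq. 3 over $j+1,\dots,j+t$ gives, for $t\ge0$,
$$\log\frac{p_j}{p_{j+t}}\le t\,a_j+\frac{t^2+|t|}{4\mu}.\tag{4}$$
Both sides are invariant under $(j,t)\mapsto(-j,-t)$, so Eq. 4 holds for all integers $j,t$.

Add $\alpha-1$ copies of Eq. 4 at $t=d$ to one copy at $t=-(\alpha-1)d$. The terms in $a_j$ cancel, leaving
$$p_j^\alpha\,p_{j+d}^{1-\alpha}\le p_{j-(\alpha-1)d}\,\exp\Big((\alpha-1)\frac{\alpha d^2+2|d|}{4\mu}\Big).$$
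Summing over $j$ proves the claim. $\square$

*Proof of Lemma 1.* A rounded row $y$ satisfies $\|y\|^2\le\Delta$ and $\|y\|_\infty\le\gamma+1$. Hence
$$\sum_{i\le j}\phi(y_iy_j)=\frac{\|y\|^4+\|y\|_4^4+\|y\|_1^2+\|y\|^2}2\le\frac\Delta2\Big(\Delta+(\gamma+1)^2+n+1\Big)\le\Delta^2.\tag{5}$$
The last step is equivalent to $\gamma+1\le\gamma\sqrt n$, which holds for $\gamma\ge3$ and $n\ge2$.

Given two neighbors, round their common entries identically, and let $\omega$ list all the rounded rows of both. It suffices to bound the divergence conditionally on each $\omega$. Indeed, $\omega$ has the same law in both experiments, so a uniform conditional bound also holds for the pair $(\omega,\tilde C)$, and discarding $\omega$ is post-processing.

For the server, the two conditional outputs differ by the shifts $\pm y_iy_j$, where $y$ is the extra row. Lemma 3, additivity and Eq. 5 give $\tau_{server}$.

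For a client, include her random draws in $\omega$. The entries that she computes alone are then identical in both experiments. Every other entry retains independent Skellam noise of parameter at least $\mu(N-1)/N$. It is shifted by $y_iy_j-y_i'y_j'$, where $y,y'$ are the exchanged rows. Since $\phi(a-b)\le2\phi(a)+2\phi(b)$, the values of $\phi$ at these shifts sum to at most $4\Delta^2$. Lemma 3 gives $\tau_{client}$. $\square$

### A.2 DETAILED ANALYSIS OF UTILITY

The entries of the $m\times n$ matrix $R$ are independent and centered, and each lies in an interval of length 1. In the next lemma we allow $\mu=0$, meaning $Z=0$. The main result needs only the case $W=\mathbb R^n$.

**Lemma 4.** *Fix any $A\in\mathbb R^{m\times n}$ and let $E=(A+R)^T(A+R)-A^TA+Z$. Fix a subspace $W$ of dimension at most $r$, where $r\ge1$, whose unit vectors satisfy $\|Av\|\le b$. Put $S=b^2+3\mu+16r$. With probability at least $1-e^{-r}$, every unit $v\in W$ satisfies*
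$$|v^TEv|\le2m+8\sqrt{rS}.$$

*Proof.* Fix a unit $v\in W$, and let $u=Av$ and $\xi=Rv$. Then
$$v^TEv=\sum_{l=1}^m(2u_l\xi_l+\xi_l^2)+v^TZv,$$
and these $m+1$ terms are independent. Hoeffding's lemma gives $\mathbb Ee^{t\xi_l}\le e^{t^2/8}$. We linearize the square with an independent standard Gaussian $g$, a standard device (see, e.g., Hsu et al., 2012). For $|t|\le\frac12$,
$$\mathbb Ee^{t(2u_l\xi_l+\xi_l^2)}\le\mathbb Ee^{(2tu_l+\sqrt{2|t|}\,g)\xi_l}\le\mathbb Ee^{t^2u_l^2+|t|g^2/2}=\frac{e^{t^2u_l^2}}{\sqrt{1-|t|}}\le e^{t^2u_l^2+|t|}.$$
The second step applies Hoeffding's lemma given $g$, followed by $(x+y)^2\le2x^2+2y^2$.

The coefficients of the independent entries in $v^TZv$ are $v_i^2$ and $2v_iv_j$ for $i<j$. Each has absolute value at most 1, and their squares sum to at most 2. So Eq. 1 gives $\mathbb Ee^{t\,v^TZv}\le e^{3\mu t^2}$. Multiplying these bounds,
$$\mathbb Ee^{t\,v^TEv}\le e^{|t|m+t^2S}.$$
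Markov's inequality at $t=\pm2\sqrt{r/S}\in[-\frac12,\frac12]$ shows that $|v^TEv|>m+4\sqrt{rS}$ has probability at most $2e^{-4r}$. A union bound over the net finishes the proof, since $2\cdot9^re^{-4r}\le e^{-r}$. $\square$

*Proof of Lemma 2.* Let $L=\log(1/\delta)$ and $\alpha=1+\lceil2L/\epsilon\rceil\le2(L+\epsilon)/\epsilon$. Lemma 1 gives $\tau_{server}=\alpha/(4\sigma^2)\le\epsilon/2$. Also $L/(\alpha-1)\le\epsilon/2$, so SPCA is $(\epsilon,\delta)$-DP for the server.

For utility, take $A=\gamma D$, so that $\tilde C=A^TA+E$. Let $H=\tilde V_k\tilde V_k^T-V_kV_k^T$. As in Dwork et al. (2014), the optimality of $\tilde V_k$ gives $\operatorname{Tr}(\tilde CH)\ge0$. Therefore
$$\gamma^2\,err=-\operatorname{Tr}(A^TAH)\le\operatorname{Tr}(EH)\le2k\|E\|.\tag{6}$$
Apply Lemma 4 with $W=\mathbb R^n$, $r=n$ and $b^2=\gamma^2m$. Since $n\le\gamma^2$, we have $\Delta\le4\gamma^2$, and so $S/\gamma^4\le48\sigma^2+(m+16)/\gamma^2$. Substituting into Eq. 6 gives the stated bound.

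Finally, if $\epsilon=O(1)$ and $\delta\le1/2$, then $\sigma=\Theta(\sqrt L/\epsilon)$ and $\sigma=\Omega(1)$. This gives Eq. 2 when $m=O(\gamma^2)$. $\square$

## B EXTENSION TO THE EXACT RANGE OF $m$

### B.1 UPPER BOUND

**Proposition 1.** *With $\gamma,\sigma,\mu$ as in Lemma 2 and any $m$, with probability at least $1-3e^{-\sqrt n}$,*
$$err=O\big(k(1+\sigma)\sqrt n+km/\gamma^2\big).$$

*Proof.* Keep $A=\gamma D$, $E$ and $H$ from the preceding proof. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A^TA$. Their sum is at most $\gamma^2m$. Put $\theta=\lambda_k$, and let $G$ have the same eigenvectors as $A^TA$, with eigenvalues $|\lambda_i-\theta|$. Let $W$ be the span of the eigenvectors with $\theta/2<\lambda_i<2\theta$.

Let $s=c\,(m+(1+\sigma)\gamma^2\sqrt n)$ for a large absolute constant $c$. Three applications of Lemma 4 show that, with the stated probability,
$$\|R\|^2\le s,\qquad\|R^TR+Z\|\le s,\qquad\big|2\langle Aw,Rw\rangle+\|Rw\|^2\big|\le s\quad\text{for all unit }w\in W.$$
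The first two use the zero matrix in place of $A$. The third uses no noise, $b^2=2\theta$ and $r=\dim W+\sqrt n\le2n$. For these values, $rb^2\le6\gamma^2m\sqrt n\le\frac32(m+\gamma^2\sqrt n)^2$. It follows that $|\langle Aw,Rw\rangle|\le s$ on the unit ball of $W$.

Write a unit vector as $v=w+y$, with $w\in W$ and $y\perp W$. The eigenvalues on $W^\perp$ satisfy $\max(\lambda_i,\theta)\le2|\lambda_i-\theta|$. Hence $\|Ay\|^2\le2v^TGv$ and $\|Aw\|^2\|y\|^2\le2\theta\|y\|^2\le4v^TGv$. Expanding $\langle Av,Rv\rangle=\langle Aw,Rw\rangle+\langle Aw,Ry\rangle+\langle Ay,Rv\rangle$, we obtain
$$|v^TEv|\le s+2|\langle Av,Rv\rangle|\le3s+7\sqrt{s\,v^TGv}.\tag{7}$$

Let $e=\gamma^2\,err$. In an eigenbasis extending $V_k$, the entry $(H^2)_{ii}$ equals $-H_{ii}$ for $i\le k$ and $H_{ii}$ for $i>k$. Since $\operatorname{Tr}H=0$,
$$e=\sum_i(\theta-\lambda_i)H_{ii}=\operatorname{Tr}(GH^2).$$
This identity is Lemma 2.6 of Reiß & Wahl (2020), who also use a self-bounding step like the next one.

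Diagonalize $H=\sum_ah_av_av_a^T$, with at most $2k$ terms and $|h_a|\le1$. Then $e=\sum_ah_a^2\,v_a^TGv_a$. Eq. 6, Eq. 7 and Cauchy–Schwarz give
$$e\le\sum_ah_a\,v_a^TEv_a\le6ks+7\sqrt{2kse}\le55ks+e/2 .$$
Thus $e\le110ks$. $\square$

### B.2 LOWER BOUND

**Proposition 2.** *Let $k=1$ and let $m$ be a positive multiple of 8. For any $n,\gamma,\mu$, there is a centered dataset on which, with probability at least $1-48/m-e^{-n}$,*
$$err\ge\frac{m}{16\gamma^2}-\frac{16\sqrt{n(3\mu+16n)}}{\gamma^2}.$$

*Proof.* Let $\gamma D$ have $m/4$ rows $\pm(1,0,\dots,0)$ and $3m/4$ rows $\pm(0,\frac12,0,\dots,0)$, with balanced signs in each group. Then
$$\gamma^2D^TD=\operatorname{diag}\big(\tfrac m4,\tfrac{3m}{16},0,\dots,0\big),\qquad\bar D^T\bar D=\operatorname{diag}\big(\tfrac m4,B,0,\dots,0\big),$$
where $B\sim\mathrm{Bin}(3m/4,1/2)$. By Chebyshev's inequality, $B\ge5m/16$ with probability at least $1-48/m$.

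On this event, the top eigenvector $v$ of $\tilde C$ satisfies
$$B-2\|Z\|\le v^T\bar D^T\bar Dv\le B-(1-v_2^2)\,m/16 .$$
Therefore $\gamma^2\,err\ge v_2^2\,m/16\ge m/16-2\|Z\|$. Lemma 4, applied with no rows, gives $\|Z\|\le8\sqrt{n(3\mu+16n)}$ with probability at least $1-e^{-n}$. $\square$

With the parameters of Lemma 2, this lower bound is $m/(16\gamma^2)-O((1+\sigma)\sqrt n)$. So, for $\epsilon=O(1)$ and $\delta\le1/2$, Eq. 2 holds for all ranks and all datasets of $m$ records if and only if $m=O(\sigma\gamma^2\sqrt n)$.
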